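# Evolving Agents in the Minority Game with Random Histories: an Exact Limit and Clustering at Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the evolutionary minority game of D'hulst and Rodgers. Each of $N$ agents owns one random strategy, follows it with probability $p$, and changes $p$ when his score falls below a threshold. We take the $2^m$ histories to be drawn at random, and let $N\to\infty$ with $2^m/N\to\alpha$. For every $\alpha>0$ we prove that, on times of order $N$, the game converges to the unique solution of a closed set of equations. The limit depends on neither the threshold nor the mutation range. In two regimes it reverses the expected segregation towards $p=0$ and $p=1$. For large $\alpha$ at any fixed time, and for any $\alpha$ at short times, the leading correction to the uniform distribution is peaked at $p=1/2$. In the first regime the agents also do worse than coin tossing, and the clustering coefficient has a positive limit at long times.

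## 1 Introduction

A trader profits by buying when most others sell, and by selling when most others buy. If he owns a forecasting rule, he must still decide how far to trust it, and he will revise this decision after losing too much. One would like to know whether such revisions produce committed or hesitant traders, and whether the market works better as a result.

The minority game [1] makes these questions precise. Johnson *et al.* [2] gave all the agents the same strategy, each agent following it with his own evolving probability $p$. They observed that the population segregates towards $p=0$ and $p=1$. D'hulst and Rodgers [3] gave every agent his own random strategy. From an approximation based on the average Hamming distance between agents, they concluded that evolution again leads to the use of a single strategy, and that this maximizes the success rate. Simulations of their model with $N=101$ [4] show segregation and better-than-random performance, both fading as the memory $m$ grows.

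There are further approximate theories for the game with a common strategy [5, 6]. In that game, clustering around $p=1/2$ was found numerically when the fine exceeds the prize [7]. For the game without evolution, generating functionals give closed dynamical equations [8]. We know of no such equations for evolving agents.

In this paper we obtain them, with proof, for the model of [3] with independent random histories [9]. They hold for every value of $\alpha=\lim 2^m/N$. They show that the limiting density of $p$ after $Nt$ rounds satisfies

$$Q_t(p)=1-\frac{\gamma(t)}{\alpha}\Big[(2p-1)^2-\frac13\Big]+o(1/\alpha)\qquad(\alpha\to\infty),$$

with $\gamma(t)>0$ for every $t>0$. The agents therefore cluster, although prize and fine are equal.

An agent mutates about $\sqrt N$ times in $N$ rounds, so his state is a very irregular function of his payoffs. The smoothness used in rigorous mean-field dynamics, as in [10], is absent. We instead compare strategies at small Hamming distance, chosen so that exchanging them alters no outcome and no mutation. This is a use of Stein's exchangeable pairs [11].

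In Sec. 2 the model is defined. In Sec. 3 the limiting equations are stated, and in Sec. 4 the convergence is proved. In Sec. 5 the equations are used to find the distribution of $p$ and the success rate.

## 2 The model

There are $N$ agents, with $N$ odd, and $P$ histories, with $P=2^m$ for memory $m$. The strategies $\sigma_i\in\{\pm1\}^P$ are independent and uniform. Their normalized Hamming distances satisfy $1-2d_{ij}=\sigma_i\cdot\sigma_j/P$. The history $\mu_k$ of round $k$ is uniform and independent of everything else.

We call $x_i=2p_i-1$ the gene of agent $i$. In round $k$ he tosses a coin $b_i(k)=\pm1$ of mean $x_i(k)$. His action, the excess demand, the winning side and his payoff are

$$a_i(k)=\sigma_i^{\mu_k}b_i(k),\quad A(k)=\frac1{\sqrt N}\sum_i a_i(k),\quad s(k)=-\operatorname{sign}A(k),\quad \xi_i(k)=s(k)a_i(k).\tag{1}$$

Scores start at $0$. When a score falls below a fixed integer $L<0$, it is reset to $0$. The agent then draws a new $p_i$ uniformly from the interval of fixed width $R>0$ centred on the old one, with reflection at $0$ and $1$. The initial genes are independent, with any fixed common law.

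We draw the successive genes of each agent in advance, and realize each coin by comparing the current gene with an independent uniform variable. Notice that an agent can mutate only when his cumulated payoff reaches a new minimum.

Throughout, $P/N\to\alpha\in(0,\infty)$. Fix a horizon $T$ and put

$$X_i(t)=N^{-1/2}\sum_{k\le Nt}\xi_i(k),$$

interpolated linearly. We rescale the time of $x_i$ in the same way, and round times to multiples of $1/N$ without comment. Let $\nu_N$ be the empirical measure of the pairs $(X_i,x_i)$ on $C[0,T]\times L^2[0,T]$. The letter $K$ denotes constants independent of $N$.

## 3 The effective agent and the effective history

Put $Z_t=X_t-\min_{u\le t}X_u$, and let $\mathcal F_t$ be the filtration of $(X,x)$. Let $\mathbb W$ be the law under which $X$ is a Brownian motion and, given $X$, the gene is constant on each excursion of $Z$, with independent uniform values in $[-1,1]$. The pair $(Z,x)$ is Walsh's Brownian motion.

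We use two known facts. Under $\mathbb W$,

$$f(x_t)Z_t=\int_0^t f(x_u)\,dX_u\tag{2}$$

for every bounded measurable $f$ with $\int_{-1}^1f=0$ [13, Prop. 4.1]. Conversely, if $X$ is an $\mathcal F_t$-Brownian motion, $x$ is constant on excursions and (2) holds for all such $f$, then the law is $\mathbb W$ [12, Thm. 3.2].

The limit couples one history to one agent through five deterministic functions $q,\rho,h,c,r$.

*The effective history* is visited at the points $t_1<t_2<\cdots$ of a Poisson process of rate $1/\alpha$ on $[0,T]$. Let $(G_l)$ be centred Gaussian variables with variance $1$ and covariances $q(t_l,t_j)$ for $l\ne j$. Define recursively

$$A_l=G_l+\theta_l+\sum_{j<l}\rho(t_l,t_j)s_j,\qquad s_l=-\operatorname{sign}A_l.\tag{3}$$

The fields $\theta_l$ serve only to take derivatives and are then set to zero. We write $A_t,s_t,\theta_t$ for a visit added at time $t$, and put

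$$h(t)=-\partial_{\theta_t}E s_t,\qquad c(t,u)=E\,s_ts_u,\qquad r(t,u)=\partial_{\theta_u}E s_t.\tag{4}$$

*The effective agent* has the drift

$$\beta_t=\beta^0_t+\frac{x_t}{\alpha}U_t(t),\qquad \beta^0_t=-h(t)+\frac{x_t}{\alpha}\int_0^t r(t,u)x_u\,du,\tag{5}$$

where the function $U_t$ solves

$$U_t(v)+\frac1\alpha\int_0^t c(v,u)x_u^2U_t(u)\,du=V_t(v):=\int_0^t c(v,u)x_u\,(dX_u-\beta^0_u\,du).\tag{6}$$

That is, his law $\nu$ is given by

$$\frac{d\nu}{d\mathbb W}=\exp\Big(\int_0^T\beta\,dX-\frac12\int_0^T\beta^2dt\Big).\tag{7}$$

The system is closed by requiring, for all $\psi\in L^2[0,t]$,

$$q(t,u)=E_\nu x_tx_u,\qquad
\int_0^t\psi(u)\rho(t,u)\,du=E_\nu\Big[x_t\int_0^t\psi(u)x_u\Big(dX_u-\beta_u^0du-\frac{x_u}{\alpha}U_t(u)du\Big)\Big].\tag{8}$$

A *solution* is a probability $\nu$ of finite entropy relative to $\mathbb W$, together with functions satisfying (3)–(8) almost everywhere.

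Two bounds show that these equations make sense. First, $x_t$ is uniform under $\mathbb W$. The entropy inequality therefore gives $q(t,t)\le1-\delta$, with $\delta>0$ depending only on a bound for the entropy. The covariance of $(G_l)$ is then at least $\delta I$, so $|h|,|r|\le\delta^{-1/2}$.

Second, put $\kappa=e^{-T/\alpha}$. Keeping only the event of exactly one visit, we find

$$\int\psi^2+\frac1\alpha\iint\psi(t)c(t,u)\psi(u)=\alpha E\Big(\sum_l\psi(t_l)s_l\Big)^2\ge\kappa\int\psi^2.\tag{9}$$

Hence $I+xcx/\alpha=(1-x^2)+x(I+c/\alpha)x\ge\kappa$ as an operator on $L^2[0,t]$. So (6) has a unique solution, and $\|xU_t\|\le\|V_t\|/\kappa$.

**Theorem 1.** *For every $\alpha,T\in(0,\infty)$, equations (3)–(8) have a unique solution $\nu$, and $\nu_N\to\nu$ in probability. For $0<t\le T$, the empirical distribution of the $p_i$ after $Nt$ rounds converges weakly, in probability, to the $\nu$-law of $(1+x_t)/2$. This law has a density $Q_t$. The mean success rate $\tau_N(t)$ over these rounds satisfies, in probability,*

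$$\sqrt N\Big(\frac12-\tau_N(t)\Big)\longrightarrow\frac1{2t}\int_0^tE|A_u|\,du.$$

*These limits do not depend on $L$, on $R$ or on the initial law of the genes.*

## 4 Convergence of the game

We use the following standard consequence of Azuma's inequality and a net argument. Suppose that the entries of an $n\times N$ matrix, in some fixed order, are bounded martingale differences. Then its squared operator norm is at most $K(n+N)$, outside an event of exponentially small probability. We call this the *norm bound*. It applies in particular to $\sigma$.

Call a round *solitary* if its history occurs only once in the first $NT$ rounds. These rounds have asymptotic density $\kappa$. Given the sequence of histories, the vector of actions in a solitary round is uniform and independent of the past.

Call an agent *pivotal* if the other actions sum to zero. A pivotal agent always loses. If $\pi_N=O(N^{-1/2})$ is the probability of being pivotal in a solitary round, then $E\xi_i=-\pi_N$ in such a round. Define

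$$Y_i(t)=\frac1{\kappa\sqrt N}\sum_{k\le Nt,\ k\text{ solitary}}(\xi_i(k)+\pi_N).$$

**Lemma 1.** *The empirical measures $\tilde\nu_N$ of $(X_i,x_i,Y_i)$ are tight. Let $\tilde\nu$ be a possibly random subsequential limit, with $(X,x)$-marginal $\nu$. Almost surely the following hold.*

*(i) Under $\tilde\nu$, $Y$ is a martingale with bracket $t/\kappa$ in the filtration of $(X,x,Y)$.*

*(ii) Under $\nu$, $X-\int\beta\,dt$ is an $\mathcal F_t$-Brownian motion, for some predictable $\beta$ with $E_\nu\int\beta^2\le K$. Formula (7) holds when stopped at $T_j=T\wedge\inf\{t:\int_0^t\beta^2\ge j\}$, and the entropy of $\nu$ is at most $K$.*

*Here $K$ is deterministic, and is uniform in $\alpha\ge1$.*

*Proof.* Condition on the strategies, the gene sequences and the earlier rounds. For $i\ne j$, the conditional mean of $\xi_i\xi_j$ is $x_ix_j(1-2d_{ij})$. Hence, for every vector $v$,

$$E\big[(v\cdot\xi(k))^2\mid\text{past}\big]\le(1+\|\sigma\|^2/P)\,|v|^2.\tag{10}$$

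In particular, the conditional mean $\bar\xi(k)$ satisfies $|\bar\xi(k)|^2\le1+\|\sigma\|^2/P$. Compare agent 1 with an agent whose payoffs are fair coins. By the chain rule and exchangeability, the relative entropy is at most $\sum_kE\bar\xi_1(k)^2\le K$.

The fair-coin agent converges to $\mathbb W$. Indeed, Donsker's theorem applies to $X$. The number of mutations before the first, and between any two, of finitely many macroscopic excursions tends to infinity. Finally, the gene chain is independent of $X$ and converges uniformly in total variation to the uniform law.

Also $Y_1$ converges to a Brownian motion of variance $t/\kappa$. This gives tightness, and $E\nu\ll\mathbb W$. Thus $\nu$ inherits the pathwise properties of $\mathbb W$: the quadratic variation of $X$ is $t$, the zero set of $Z$ is Lebesgue null, $x$ is constant on excursions, and (2) holds.

Let $g$ be a bounded simple predictable integrand, continuous in the path. The average $N^{-1}\sum_i\int g_i\,dY_i$ has mean zero and variance $O(1/N)$, which proves (i). By (10), the same is true of the martingale part of $N^{-1}\sum_i\int g_i\,dX_i$. Applying Cauchy–Schwarz to its drift gives

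$$\Big|E_\nu\int g\,dX\Big|^2\le K\,E_\nu\int g^2dt .$$

A countable dense family of integrands and the Riesz representation theorem now give $\beta$.

Remove this drift up to $T_j$ by Girsanov's theorem, and continue afterwards with Walsh's Brownian motion. By the converse statement following (2), the resulting law is $\mathbb W$. This proves the stopped formula, and letting $j\to\infty$ bounds the entropy by $\frac12E_\nu\int\beta^2$. ∎

Agents close to a mutation will be left out of our main calculation. They form a small set, but it changes with time and depends on the strategies. The next lemma shows that this is harmless. Products of vectors are taken entry by entry.

**Lemma 2.** *For $j\le n$, let $e^j(k)\in\{0,\pm1\}^N$ be known before $\mu_k$ is drawn. If the first visits to $\mu$ are $k_1<\dots<k_n\le NT$, put $M^n_\mu=\sigma^\mu e^1(k_1)\cdots e^n(k_n)$. For every $\delta>0$ there is $\vartheta>0$, depending only on $\delta,n,\alpha,T$, such that the following holds with probability tending to one. For all $v\in\{0,\pm1\}^N$, at most $\delta N$ histories satisfy both conditions:*

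- *$|M^n_\mu\cdot v|>\delta\sqrt N$;*
- *one of $v,e^1(k_1),\dots,e^n(k_n)$ has at most $\vartheta N$ nonzero entries.*

*Proof.* Let $B_j(v)$ be this set of histories with $n$ replaced by $j$. The norm bound gives $\max_v|B_0(v)|\le\omega_0N$, with $\omega_0=K\vartheta/\delta^2$.

If a history enters $B_j(v)$ in round $k$, it already belongs to $B_{j-1}(ve^j(k))$. As long as the sets $B_{j-1}$ built so far have size at most $\omega_{j-1}N$, this has conditional probability at most $K\omega_{j-1}$. A union bound over $v$ and over sets of rounds gives

$$\Pr\Big(\max_v|B_{j-1}(v)|\le\omega_{j-1}N,\ \max_v|B_j(v)|>\omega_jN\Big)\le3^N2^{NT}(K\omega_{j-1})^{\omega_jN}.$$

Take $\omega_n=\delta$, and choose $\omega_{n-1},\dots,\omega_0$ successively so small that each bound tends to zero. ∎

We now choose a history $\mu$ uniformly, independently of the game. By the law of large numbers, its rescaled visit times converge to a Poisson process of rate $1/\alpha$, independent of $\tilde\nu$. Suppose that it has $n$ visits $k_j=Nt_j$, and write $a_{ij},A_j,s_j$ for the quantities (1) at these visits. Fix $l\le n$ and put

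$$H=N^{-1/2}\sum_iF_i\,a_{il},\qquad F_i=F(X_i,x_i).$$

We allow two kinds of $F$. The first is $F=1$, for which $H=A_l$. The second is

$$F=F'\cdot\mathbf 1\{\text{the running minimum of }X\text{ is constant on }I\},$$

where $I$ is a dyadic interval containing $t_l$. Here $F'$ runs over a countable family of indicators, closed under products, containing $1$ and generating the Borel sets. We take each $F'$ to be continuous $\mathbb W$-almost everywhere, and to depend only on $x$ and on finitely many dyadic values of $X$.

The variables $H$ are uniformly integrable. For $F=1$ this follows from (10). In the second case, $v_i=F_ix_i(k)$ is constant during $I$, and

$$\sqrt N H=\sigma^{\mu_k}\cdot v+\sum_i\sigma_i^{\mu_k}(b_i(k)-x_i(k))F_i,\qquad k=k_l.$$

The norm bound applies to both matrices here. The number of visits to a history has bounded moments, so Hölder's inequality gives $E|H|^{3/2}\le K$, also when $k$ is uniform among the rounds of $I$. We pass to a subsequence along which all these variables converge jointly with $\tilde\nu_N$.

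For $\Theta\in L^2(\tilde\nu)$ and $g=1$ or $g=x$, define $D[\Theta;g]\in L^2[0,T]$ by

$$\int\psi\,D[\Theta;g]\,du=E_{\tilde\nu}\Big[\Theta\int\psi g\,dY\Big].$$

**Lemma 3.** *In the limit, conditionally on almost every $\tilde\nu,t_1,\dots,t_n$, every smooth $\Phi$ with compact support in an open orthant of $\mathbb R^n$ satisfies*

$$E[H\Phi(A)]=\sum_{j=1}^n\big(D_js_j\,E\Phi(A)+C_j\,E\partial_j\Phi(A)\big).\tag{11}$$

*Here $D_l=D[F;1](t_l)$ and $C_l=E_\nu F$. For $j\ne l$, $D_j=D[Fx_{t_l};x](t_j)$ and $C_j=E_\nu[Fx_{t_l}x_{t_j}]$.*

*Proof.* Divide time into windows of dyadic length $\varepsilon$, so that the times entering $F$ are endpoints. We shall let $N\to\infty$, then $\varepsilon\to0$, then $\eta\to0$, then $M\to\infty$. We may assume that the visits lie in different windows, and that every window has $(1+o(1))\kappa\varepsilon N$ solitary rounds.

*Step 1: removing the agents close to a mutation.* Let $o_i$ be the largest oscillation of $X_i$ over a window. Let $u_i$ be auxiliary independent variables, uniform on $[1/2,1]$. Put

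$$\chi_i=\mathbf 1\{o_i\le\eta u_i\},\qquad e_i(k)=\mathbf 1\{Z_i>2\eta\text{ at the start of the window of }k\},$$

$$w_i=F_i\chi_i\prod_je_i(k_j),\qquad H^w=N^{-1/2}\sum_iw_ia_{il}.$$

We have

$$F_i-w_i=F_i(1-\chi_i)+\sum_jF_i\chi_i(1-e_i(k_j))\prod_{j'<j}e_i(k_{j'}).$$

The coins $b(k)$ may be tossed before $\mu_k$ is drawn. So each resulting term of $H-H^w$ has the form treated in Lemma 2.

By tightness, $1-\chi$ has a vanishing fraction of nonzero entries in our order of limits. Since $Z$ spends no time at zero, the same holds for $1-e(k)$ outside a vanishing fraction of rounds. Therefore $H-H^w\to0$ in probability.

*Step 2: changing $n+1$ entries of one strategy.* Fix an agent $i$. For each $j$, choose a solitary round $k_j'$ uniformly in the window of $k_j$. Let $\mathcal E$ be the event that, for all $j$, agent $i$ is not pivotal at $k'_j$ and $\xi_i(k_j')=-\xi_i(k_j)$. This forces $k'_j\ne k_j$.

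Reverse $\sigma_i$ at the histories $\mu,\mu_{k'_1},\dots,\mu_{k'_n}$, and keep all the other random inputs. This map is a measure-preserving involution. Consider it on the event

$$\mathcal E\cap\{w_i=1,\ A\in\operatorname{supp}\Phi\},$$

for large $N$. Agent $i$ is pivotal in none of the altered rounds, so their outcomes stand. In each altered window his two changes of payoff cancel. Between them $X_i$ moves by $2/\sqrt N$, which cannot cause a mutation because $Z_i>\eta$.

By induction on the rounds, all outcomes, all genes and all payoffs of other agents are unchanged. So are $\mathcal E$, $F_i$ and the $e_i(k)$. The changes that matter are these:

- $a_{ij}$ changes sign, and $A_j$ becomes $A_j-2a_{ij}/\sqrt N$.
- $H^w$ moves by at most $2/\sqrt N$, and $\tilde\nu_N$ moves by $O(1/N)$ in the bounded Lipschitz distance.
- $\chi_i$ can change only if $o_i>\eta/3$, and then with probability at most $K/(\eta\sqrt N)$ over $u_i$.

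Put $\Phi_M=\Phi(A)\zeta(H^w/M)$, where $\zeta$ is a smooth compactly supported cutoff equal to $1$ near $0$. Let $\langle\cdot\rangle$ denote the expectation weighted by a bounded Lipschitz function of $(\tilde\nu_N,t_1,\dots,t_n)$. Average over the involution, on the union of the event above and its image. Taylor's formula gives

$$\langle\mathbf 1_{\mathcal E}w_ia_{il}\Phi_M\rangle=\frac1{\sqrt N}\Big[\sum_j\langle\mathbf 1_{\mathcal E}w_ia_{il}a_{ij}\partial_j\Phi_M\rangle+O\Big(\frac1M+\frac{\Pr(o_i>\eta/3)}{\eta}\Big)+o(1)\Big].\tag{12}$$

The errors inside the bracket vanish in our order of limits.

*Step 3: averaging over the solitary rounds.* Let $\iota_i(k)$ indicate that $i$ is pivotal. Then

$$\mathbf 1_{\mathcal E}=\prod_j\tfrac12\big[1-\iota_i(k'_j)-s_ja_{ij}\big(\xi_i(k'_j)+\iota_i(k_j')\big)\big].$$

The action vectors of solitary rounds are independent. So the average of $\iota_i$ over the solitary rounds of a window is $\pi_N+O(N^{-3/4})$ in every $L^p$.

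Let $\Lambda_{ij}$ be the increment of $Y_i$ over the window of $k_j$, divided by $\varepsilon$. It is bounded in every $L^p$. The average of $\mathbf 1_{\mathcal E}$ over the $k'_j$ is therefore

$$\Big(\frac{1-\pi_N}2\Big)^n\Big[1-N^{-1/2}\sum_js_ja_{ij}\Lambda_{ij}+o(N^{-1/2})\Big],$$

with the error in $L^1$. Insert this in (12), sum over $i$ and divide by $\sqrt N$. Up to vanishing errors,

$$\langle H^w\Phi_M\rangle=\sum_j\Big\langle\frac1N\sum_iw_ia_{il}a_{ij}\big(s_j\Lambda_{ij}\Phi_M+\partial_j\Phi_M\big)\Big\rangle.\tag{13}$$

*Step 4: the coefficients.* For $j=l$ we have $a_{il}a_{ij}=1$. Otherwise this product is $b_i(k)b_i(k')$, where $k<k'$ are the two visits. Write

$$b(k)b(k')-x(k)x(k')=b(k)\big(b(k')-x(k')\big)+\big(b(k)-x(k)\big)x(k').$$

The arrays $b(k)(b(k')-x(k'))$ and $b(k)-x(k)$, with rows indexed by $\mu$, obey the norm bound. The vectors they multiply in (13) have length $O(\sqrt N)$ in mean square. These vectors depend on $\mu$ only through its finitely many possible patterns of windows, because the gene is constant in those windows when $w_i=1$. We may thus replace $a_{il}a_{ij}$ by $x_i(k_l)x_i(k_j)$. As $N\to\infty$, the averages over $i$ become expectations under $\tilde\nu$.

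It remains to shrink the windows. Let $|g^\varepsilon|\le1$ be adapted and constant on windows, and consider

$$u\mapsto\varepsilon^{-1}E_{\tilde\nu}\big[\Theta\,g_u^\varepsilon\cdot(\text{increment of }Y\text{ over the window of }u)\big].$$

Let $\int\upsilon\,dY$ be the orthogonal projection of $\Theta$ on the stochastic integrals against $Y$. The function above is the window average of $\kappa^{-1}E[\upsilon_ug^\varepsilon_u]$. Its $L^2$ norm is therefore at most $\kappa^{-1/2}\|\Theta\|_2$. It converges in $L^2$ to $D[\Theta;g]$ when $g^\varepsilon\to g$ in measure.

Apply this in the variable $t_j$, with $g^\varepsilon=ex$ if $j\neq l$ and $g^\varepsilon=e$ if $j=l$. The other factors converge in $L^2$ to $Fx_{t_l}$ and to $F$, respectively. This produces $D_j$, while bounded convergence produces $C_j$. Step 1 and the limit $M\to\infty$ now turn (13) into (11). ∎

*Proof of Theorem 1.* We identify the history, then the agent, and then prove uniqueness.

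*The history.* Put $q(t,u)=E_\nu x_tx_u$ and $\rho(t,u)=D[x_t;x](u)$. Since $Y$ is a martingale, $\rho(t,u)=0$ for $u>t$, and $D[1;1]=0$.

Take $F=1$ in (11), for every $l$. These equations say that, on each orthant, the law of $A$ divided by the density defined by (3) has zero distributional gradient. The ratio is thus a constant $\omega(s_1,\dots,s_n)$ there.

At visit $l$, the fresh coins add to $A_l$ an asymptotically Gaussian term of variance $1-q(t_l,t_l)>0$. Conditioning on $\tilde\nu$ does not affect this. Indeed, bounded test functions minus their conditional expectations are martingale differences, and their average over the histories tends to zero.

Given $A_1,\dots,A_{l-1}$, the variable $A_l$ therefore has a continuous density. So the coordinate hyperplanes carry no mass, and continuity across $A_n=0$ shows that $\omega$ does not depend on $s_n$. Integrating out $A_n$ and repeating gives $\omega=1$. This proves (3), and we define $h,c,r$ by (4).

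*The agent.* In (11), integrate by parts against the known density and let $\Phi$ increase to the indicator of an orthant. Multiplying by $s_l$ and summing over the orthants gives

$$E[s_lH]=\sum_j\big(D_j\,Es_ls_j+C_j\,\partial_{\theta_j}Es_l\big).$$

Write $X(I)$ for the increment of $X$ over $I$. By (1), $N^{-1}\sum_iF_iX_i(I)$ is exactly $N^{-1}$ times the sum of $sH$ over the rounds of $I$. Put $\Xi_t(v)=\int_0^tc(v,u)x_u\,dY_u$. Uniform integrability and Mecke's formula for sums over Poisson points yield

$$E_\nu[F\,X(I)]=E_{\tilde\nu}\Big[F\Big(Y(I)+\int_I\big(\beta_t^0+\alpha^{-1}x_t\Xi_T(t)\big)dt\Big)\Big].$$

As $F'$ varies, this identifies a conditional expectation given $(X,x)$, on the event that $Z>0$ throughout $I$.

Sum it over windows, with weights $\psi g\mathbf 1\{Z>\eta\}$ evaluated at their left ends. Here $\psi$ is continuous and $g=1$ or $x$. For small $\varepsilon$, with probability close to one, $Z$ is positive throughout every window used. Letting $\varepsilon\to0$ and then $\eta\to0$ gives

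$$\int\psi g\,(dX-\beta^0dt)=E\Big[\int\psi g\,dY+\frac1\alpha\int\psi(t)g_tx_t\Xi_T(t)\,dt\ \Big|\ X,x\Big].\tag{14}$$

This extends to all $\psi\in L^2$.

Set $U_t(v)=E[\Xi_t(v)\mid\mathcal F_t]$, which also equals $E[\Xi_T(v)\mid\mathcal F_t]$. We use (14) three times.

- With $g=1$, it shows that the drift of Lemma 1 is (5).
- With $g=x$ and $\psi=c(v,\cdot)\mathbf 1_{[0,t]}$, conditioning on $\mathcal F_t$ gives (6).
- With $g=x$ and $\psi$ supported in $[0,t]$, multiplying by $x_t$ and averaging gives (8).

The drift (5) is also square integrable under $\mathbb W$, so the stopping in Lemma 1 can be removed. Thus $\nu$ is almost surely a solution.

*Uniqueness.* Let $\nu,\nu'$ be two solutions, and let $\Delta$ denote differences between them. Put

$$d(t)=|\Delta h(t)|^2+\int_0^t\big(|\Delta c|^2+|\Delta r|^2\big)(t,u)\,du,\qquad\mathcal D(t)=\int_0^td(u)\,du.$$

Under either law, finite entropy gives $E(\int\psi x\,dX)^2\le K\|\psi\|^2$. Evaluate both sets of coefficients on the same path. Then

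$$|\Delta\beta^0_t|^2\le Kd(t),\qquad E|\Delta V_t(v)|^2\le K\Big(\int_0^t|\Delta c(v,u)|^2du+\mathcal D(t)\Big).$$

By (6) and (9), $E\|\Delta U_t\|_{L^2[0,t]}^2\le K\mathcal D(t)$ and $E|\Delta\beta_t|^2\le K(d(t)+\mathcal D(t))$. So the relative entropy of the two laws on $\mathcal F_t$ is at most $K\mathcal D(t)$.

The Cauchy–Schwarz inequality, applied through the Hellinger distance, gives

$$|E_\nu\Theta-E_{\nu'}\Theta|^2\le2\operatorname{Ent}(\nu|\nu')\,(E_\nu\Theta^2+E_{\nu'}\Theta^2).\tag{15}$$

Applying this on $\mathcal F_t$ to (8), we obtain

$$\int_0^t\big(|\Delta q|^2+|\Delta\rho|^2\big)(t,u)\,du\le K\mathcal D(t).$$

For a history with $n$ visits, each quantity in (4) is a sum of $2^n$ Gaussian orthant integrals, or of their derivatives in a mean. The covariance is at least $\delta I$. Derivatives of the density of order at most three therefore have bounded $L^1$ norms, and a derivative in a covariance is a second derivative in the means.

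By interpolation, each quantity in (4) changes by at most

$$K2^n\sum_{j<l}\big(|\Delta q|+|\Delta\rho|\big)(t_l,t_j).$$

Only visits up to time $t$ matter. Averaging over them gives $d(t)\le K\mathcal D(t)$, and Gronwall's lemma gives $\nu=\nu'$.

Every subsequential limit is thus the same deterministic law. Since $Z_t>0$ almost surely, $x_t$ equals the average of $x$ over a short preceding interval. This gives the convergence at a fixed time, and the density exists because $\nu\ll\mathbb W$. The formula for $\tau_N$ follows from $\sum_i\xi_i(k)=-\sqrt N|A(k)|$. ∎

## 5 The distribution of $p$ and the success rates

Put $\lambda=\sqrt{2/\pi}$. This is the limiting value of $E|A|$ for agents who toss fair coins.

**Theorem 2.** *The limit of Theorem 1 has the following properties. The errors in $Q_t$ are in $L^1[0,1]$.*

*(a) For each $t>0$ there are $\gamma(t)>0$ and $\ell(t)>0$ such that, as $\alpha\to\infty$,*

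$$Q_t(p)=1-\frac{\gamma(t)}\alpha\Big[(2p-1)^2-\frac13\Big]+o(1/\alpha),\qquad\int_0^tE|A_u|\,du=\lambda t+\frac{\ell(t)}\alpha+o(1/\alpha).$$

*(b) As $t\to\infty$, $\gamma(t)$ converges to the positive constant (20).*

*(c) For each $\alpha>0$, as $t\to0$,*

$$Q_t(p)=1-\frac t{4\alpha}\Big[(2p-1)^2-\frac13\Big]+o(t).$$

The signs are decided by histories visited exactly twice. Let $G,G'$ be independent standard Gaussians, and let $\Psi(z)=\lambda\int_0^ze^{-y^2/2}dy$. For two visits, (3) shows that $s_1A_2$ has the law of $\rho-q|G|+\sqrt{1-q^2}\,G'$. The two-visit values of $c$ and $r$ are therefore

$$c_*=-E\,\Psi\Big(\frac{\rho-q|G|}{\sqrt{1-q^2}}\Big),\qquad r_*=\lambda\Psi\Big(\frac\rho{\sqrt{1-q^2}}\Big).\tag{16}$$

The second formula holds because a small field $\theta_1$ reverses $s_1$ only when $G_1$ is near $0$. Put $\Omega(q,\rho)=-2c_*-r_*/\lambda$ and $J(q,\rho)=E|A_2|$.

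**Lemma 4.** *If $0<q\le1/3$ and $\rho\ge2\lambda q$, then $\Omega>0$, $c_*<0$ and $J>\lambda$.*

*Proof.* Put $y=q/\sqrt{1-q^2}$ and $z=\rho/\sqrt{1-q^2}$, so that $y^2\le1/8$ and $\Omega=2E\Psi(z-y|G|)-\Psi(z)$. For $z\ge0$,

$$\partial_z\Omega=\lambda e^{-z^2/2}\big(2Ee^{zy|G|-y^2G^2/2}-1\big)\ge\lambda e^{-z^2/2}\Big(\frac2{\sqrt{1+y^2}}-1\Big)>0.$$

It is thus enough to take $z=2\lambda y$. The variable $W=2\lambda-|G|$ satisfies

$$EW=\lambda,\qquad EW^3=4\lambda-4\lambda^3,\qquad E|W|^5\le(2\lambda)^5+8\lambda.$$

Use $|\Psi(z)/\lambda-z+z^3/6|\le|z|^5/40$. The terms linear in $y$ cancel, leaving

$$\frac\Omega\lambda\ge\frac{4\lambda}3\Big(\frac4\pi-1\Big)y^3-\frac{3(2\lambda)^5+16\lambda}{40}y^5\ge y^3(0.29-1.1y^2)>0.$$

Since $r_*>0$, it follows that $c_*<0$.

Gaussian integration by parts gives $\partial_\rho J=-c_*$ and $\partial_qJ=-r_*$. Along the line $\rho=2\lambda q$, the derivative of $J$ in $q$ is therefore $\lambda\Omega>0$. Above this line $J$ increases with $\rho$, and $J(0,0)=\lambda$. ∎

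*Proof of Theorem 2(a).* We call the time of observation $T$. Let $\nu^\infty$ be $\mathbb W$ with the constant drift $-\lambda$, and put $B_t=X_t+\lambda t$. Under $\nu^\infty$ the genes are still independent and uniform given $X$.

The bounds of Sec. 3 are uniform in $\alpha\ge1$, by Lemma 1. The Poisson process is empty with probability $1-O(1/\alpha)$, so $|h-\lambda|\le K/\alpha$. By (5),

$$\operatorname{Ent}(\nu^\infty|\nu)=\tfrac12E_\infty\int(\beta+\lambda)^2dt\le K/\alpha^2.$$

By (8) and (15), $q$ and $\rho$ converge in $L^2$ to their values under $\nu^\infty$.

Let $P_v$ be the semigroup of Brownian motion with drift $-\lambda$ killed at $0$, and let $S_v=P_v1$. Then $E_\infty[x_t\mid\mathcal F_u]=x_uS_{t-u}(Z_u)$. By Itô's formula on the excursions, the covariation of this martingale with $B$ is $x_uS'_{t-u}(Z_u)\,du$. The limiting values are therefore

$$q(t,u)=\tfrac13E_\infty S_{t-u}(Z_u),\qquad\rho(t,u)=\tfrac13E_\infty S'_{t-u}(Z_u).\tag{17}$$

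It follows that $c$ and $r$ converge, boundedly and in measure, to (16) evaluated at (17).

Let $\mathcal L=d\nu/d\nu^\infty$. Expanding (5)–(7) gives, in probability,

$$\alpha(\mathcal L-1)-\alpha\int(\lambda-h)\,dB\longrightarrow\mathcal I:=\int_0^Tx_t\int_0^tx_u\big(r_*(t,u)\,du+c_*(t,u)\,dB_u\big)\,dB_t.$$

The convergence also holds in $L^1$. Indeed,

$$\alpha(\mathcal L-1)=2\alpha(\sqrt{\mathcal L}-1)+\alpha(\sqrt{\mathcal L}-1)^2,$$

where the first term is bounded in $L^2$ and the second has mean $O(1/\alpha)$. Since $x_T$ is independent of $B$, it remains to compute $E_\infty[\mathcal I\mid x_T]$. This function is even and has mean zero.

Let $f$ be bounded and even, with mean zero, and put $\Gamma=P_{t-u}S'_{T-t}$. Since $xf(x)$ also has mean zero,

$$E_\infty[f(x_T)\mid\mathcal F_t]=f(x_t)S_{T-t}(Z_t),\qquad E_\infty[x_tf(x_t)S'_{T-t}(Z_t)\mid\mathcal F_u]=x_uf(x_u)\Gamma(Z_u).$$

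Taking covariations with $B$ twice gives $E_\infty[f(x_T)\mathcal I]=-\gamma(T)E_\infty[x_T^2f(x_T)]$, where

$$\gamma(T)=-\iint_{0<u<t<T}\big(r_*E_\infty\Gamma(Z_u)+c_*E_\infty\Gamma'(Z_u)\big)\,du\,dt.\tag{18}$$

This is the stated expansion of $Q_T$.

To find its sign, let $\phi$ be the standard Gaussian density and $\bar\phi$ its upper tail integral. By the reflection principle, $Z_u$ has the density

$$n_u(z)=\frac2{\sqrt u}\phi\Big(\frac{z+\lambda u}{\sqrt u}\Big)+2\lambda e^{-2\lambda z}\bar\phi\Big(\frac{z-\lambda u}{\sqrt u}\Big).$$

Differentiating gives

$$-n_u'(z)-2\lambda n_u(z)=\frac{2z}{u^{3/2}}\phi\Big(\frac{z+\lambda u}{\sqrt u}\Big)\ge0.\tag{19}$$

Both $S_{t-u}$ and $\Gamma$ vanish at $0$ and are positive elsewhere. Integration by parts therefore gives $\rho\ge2\lambda q$ in (17), and $E_\infty\Gamma'\ge2\lambda E_\infty\Gamma$. By Lemma 4,

$$\gamma(T)\ge\lambda\iint\Omega(q,\rho)\,E_\infty\Gamma(Z_u)\,du\,dt>0.$$

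Finally, given the visit times, $E|A_l|\le\lambda+\sum_{j<l}|\rho(t_l,t_j)|$. So histories with two or more earlier visits contribute $O(\alpha^{-2})$ to $\int_0^T E|A_t|\,dt$. Those with at most one earlier visit give the second expansion, with

$$\ell(T)=\iint_{0<u<t<T}\big(J(q,\rho)-\lambda\big)\,du\,dt>0.\qquad∎$$

*Proof of Theorem 2(b).* Put $v=t-u$ and $w=T-t$. The formula for the first passage time gives

$$S_w'(z)\le\frac2{\sqrt w}\phi\Big(\frac{z-\lambda w}{\sqrt w}\Big)\le w^{-1/2}e^{\lambda z-\lambda^2w/2}.$$

Also $P_ve^{\lambda z}\le e^{\lambda z-\lambda^2v/2}$. The variable $Z_u$ increases stochastically to the exponential law of rate $2\lambda$, so

$$\int e^{\lambda z}(-n_u')\,dz=n_u(0)+\lambda E_\infty e^{\lambda Z_u}\le K(1+u^{-1/2}).$$

The integrand of (18) is thus bounded in absolute value by $K(1+u^{-1/2})w^{-1/2}e^{-\lambda^2(v+w)/2}$. The region $u\le1$ is negligible as $T\to\infty$, and dominated convergence applies elsewhere.

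As $u\to\infty$, the right-hand side of (19) tends to zero in $L^1$. Put $\Pi(v)=\int_0^\infty2\lambda e^{-2\lambda z}S_v(z)\,dz$. Then $q\to\Pi(v)/3$, while $\rho-2\lambda q$ and $E_\infty\Gamma'-2\lambda E_\infty\Gamma$ tend to zero. The mean passage time from $z$ is $z/\lambda$, so $\int_0^\infty S'_w\,dw=1/\lambda$. Hence

$$\lim_{T\to\infty}\gamma(T)=\int_0^\infty\Pi(v)\,\Omega\Big(\frac{\Pi(v)}3,\frac{2\lambda\Pi(v)}3\Big)dv>0.\qquad∎\tag{20}$$

*Proof of Theorem 2(c).* Let $T\to0$. The functions $h,c,r$ on $[0,T]$ are restrictions of those on $[0,1]$, so they stay bounded.

On $\mathcal F_t$ we have $\operatorname{Ent}(\mathbb W|\nu)=O(t)$. By (8) and (15), $\rho(t,\cdot)$ is within $O(\sqrt t)$ in $L^2[0,t]$ of its value under $\mathbb W$. Computing (17) without drift, this value is $\lambda/(3\sqrt t)$. It diverges, so (16) gives $c(Tt,Tu)\to-1$ in measure on the unit square.

Now take as reference $\mathbb W$ with the deterministic drift $-h$, and put $B=X+\int h$. By (5) and (6),

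$$\beta_t+h(t)=\frac{x_t}\alpha\int_0^tc(t,u)x_u\,dB_u+O(T)\quad\text{in }L^2.$$

The relative entropy is $O(T^2)$. The argument of part (a), followed by Itô's formula and (2), gives in $L^1$

$$\mathcal L-1=-\frac1\alpha\int_0^Tx_t\int_0^tx_u\,dB_u\,dB_t+o(T)=-\frac1{2\alpha}\Big(x_T^2Z_T^2-\int_0^Tx_t^2dt\Big)+o(T).$$

We have $EZ_T^2\sim T$. By the arcsine law, the mean age of the current excursion is asymptotic to $T/2$. The conditional mean of the right-hand side given $x_T$ is therefore $-\frac T{4\alpha}(x_T^2-\frac13)+o(T)$. ∎

## 6 Conclusions

We have found the exact limit of the minority game with evolving agents, for random strategies and random histories, when the numbers of histories and of rounds are both proportional to $N$. An agent becomes a Walsh Brownian motion with memory, and each excursion carries one value of $p$. The threshold and the mutation range drop out of this limit.

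For large $\alpha$, two effects compete in (18). An agent's impact on the market provokes a delayed reaction $r$, which favours committed agents. Successive outcomes after the same history are anticorrelated, and this term $c$ favours hesitant ones. A competition of a similar kind was proposed in [6] for the game with a common strategy. Here the two effects cancel to first order in $q$ at long times. The remainder is small, and its leading term has the sign of $4/\pi-1$. It favours $p=1/2$.

D'hulst and Rodgers showed that switching between strategies can lower the success rate, and proposed evolution as the remedy. Theorem 2 shows that, at any fixed rescaled time and for large enough $\alpha$, evolution also lowers it below that of coin tossing.

Several questions remain open. In Theorem 2(b) the limits are taken in the order $N$, $\alpha$, $t$, and we have not proved that they can be exchanged. We make no claim about the stationary state at fixed $N$ or fixed $m$, where segregation is observed [3, 4], or about histories generated by the game itself. Equations (3)–(8) hold for small $\alpha$ too, but their behaviour there at long times is not known.
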